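\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{\sc Theorem}
\newtheorem{coro}{\sc Corollary}
\newtheorem{lemm}{\sc Lemma}
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Ri}{R_{\rm ind}}
\newcommand{\Rd}{R_{\rm dep}}

\begin{document}

\title{Dimension thresholds for the single-index model with covariate measurement error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study estimation of the index in a single-index model whose $p\le n$ covariates are observed with normal errors of known, bounded covariance. The covariates are centered, with a well-conditioned covariance and an unknown distribution. The link is unknown and Lipschitz, and the covariance of the response with the index is bounded below. We give a simulation-extrapolation (SIMEX) algorithm that needs no assumption on the extrapolant, and we prove minimax lower bounds when the error covariance is also bounded below.
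Suppose first that the covariates are independent and sub-Gaussian and satisfy Cram\'er's condition, and that no squared index coefficient exceeds $1/d$. Then the error is $O(\sqrt{p/n}+e^{-cd})$. For $2d\le p\le\sqrt n$, the parametric rate is attainable when $d\ge C\log n$ and unattainable when $d\le c\log n$.
For dependent covariates that satisfy the Hanson--Wright inequality, and outside a small set of index directions, the minimax error is of order $\sqrt{p/n}\,\exp\{\Theta(\log n/\log(e+p/\log n))\}$. In this case, for $p\le\sqrt n$, a polynomial rate is possible exactly when $p$ is at least of order $\log n$, and the parametric rate exactly when $p$ is at least a power of $n$.
\end{abstract}

\noindent{\footnotesize{\it AMS Subject Classifications}: primary 62G05, 62G08; secondary 62G20, 62C20}

\section{Introduction}

A large number of covariates is usually an obstacle in nonparametric regression, and the single-index model is a standard way around it. The model is
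\begin{equation}\label{SIM}
Y=g(\beta^TX)+\varepsilon,\qquad E(\varepsilon|X)=0,
\end{equation}
where $X\in\mathbb R^p$, the link $g$ is unknown, and $\|\beta\|=1$. For fixed $p$ and observed $X$, the index has root-$n$ consistent estimators; see Powell, Stock and Stoker (1989) and H\"ardle, Hall and Ichimura (1993). We suppose instead that the data are $n$ independent copies of $(Y,W)$, with
\begin{equation}\label{EV}
W=X+U,\qquad U\sim N(0,\Sigma_u).
\end{equation}
Here $U$ is independent of $(X,Y)$ and $\Sigma_u$ is known. We show that a large dimension then helps, and we determine how large it has to be.

Normal measurement error is severe. Fan and Truong (1993) proved that a regression function of finite smoothness can be estimated only at a logarithmic rate. Finite-dimensional parameters are affected too. Butucea and Taupin (2008) obtained the root-$n$ rate in parametric regression under strong smoothness conditions and left the general case open. Chen, Gu and Kwon (2025) proved subpolynomial lower bounds for regression on a non-analytic function of a latent variable.

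For the model (\ref{SIM})--(\ref{EV}), Yang, Tong and Li (2016) sought a root-$n$ estimator of $\beta$ that does not require a model for the distribution of $X$. They used the SIMEX method of Cook and Stefanski (1994). Like the theory of Carroll et al.\ (1996), their theorem assumes that the extrapolant is exact. This assumption is restrictive here. The limit $\beta(\lambda)$ of their estimator at added noise level $\lambda$ is a unit vector, and a quadratic curve with unit norm at five values of $\lambda$ is constant. Their quadratic extrapolant is therefore exact only when the naive estimator is already consistent.

A second line of work restricts the design. Carroll and Li (1992) showed that corrected least squares and sliced inverse regression recover $\beta$ when $E(X|\beta^TX)$ is linear; see also Zhang, Zhu and Zhu (2014). The work closest to ours is that of Li and Yin (2007). They proved an exact invariance law for normal covariates, and an approximate one for a random index as $p\to\infty$. The latter rests on the behavior of typical projections found by Diaconis and Freedman (1984) and Hall and Li (1993), and later developed by Leeb (2013). Such first-order approximations leave a bias. For corrected least squares it can be of order $p^{-1/2}$, so that the parametric rate $\sqrt{p/n}$ is reached only when $p$ is of order $\sqrt n$ or larger.

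We remove this bias to every order and show that the remaining error is essentially unavoidable. Under the conditions of Section 2.2, the results are as follows. First, for independent covariates, the parametric rate holds for every index that is spread over $C\log n$ coordinates. For $p\le\sqrt n$, no estimator achieves this with $c\log n$ coordinates. Second, for dependent covariates and typical index directions, we find the factor by which the minimax error exceeds $\sqrt{p/n}$, up to constants in its exponent, for all $2\le p\le n$. Third, this factor is unbounded unless $p$ grows like a power of $n$. Unknown dependence thus raises the dimension needed for the parametric rate from logarithmic to polynomial. All the lower bounds assume that the eigenvalues of $\Sigma_u$ are bounded away from zero.

Section 2 describes the algorithm and states the theorems. Section 3 gives an example, and Section 4 discusses what remains open. The proofs are in the Appendix.

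\section{Main Results}

\subsection{Methodology}

Let $EX=0$ and $\Sigma={\rm cov}(X)$. Let $h_0,h_1,\ldots$ be the Hermite polynomials, orthonormal for the standard normal density $\phi$. For $b\in\mathbb R^p$ define
\begin{equation}\label{MOM}
\begin{aligned}
\rho_j(b)&=E\{h_j(b^TX)\},& m_j(b)&=E\{Xh_j(b^TX)\},\\
y_j(b)&=E\{Yh_j(b^TX)\},& \theta_j(b)&=E\{YXh_j(b^TX)\},
\end{aligned}
\end{equation}
and put
\[
\theta=E(YX),\qquad \Gamma_k(b)=\sum_{j=2}^k\{\rho_j(b)\theta_j(b)-y_j(b)m_j(b)\},\qquad \Gamma_1=0 .
\]
If $b$ is proportional to $\beta$, then ${\rm cov}(Y,X|b^TX)=0$. Weighting this identity by the density of $b^TX$, in the spirit of Powell, Stock and Stoker (1989), and expanding in Hermite polynomials gives formally $\theta+\Gamma_\infty(b)=y_1(b)\Sigma b$. Thus $\Gamma_k$ is a correction to the least squares direction $\Sigma^{-1}\theta$. We solve the equation by iteration, raising the degree by one at each step.

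Fix an integer $K\ge1$. Take disjoint blocks of observations, of sizes $n_1=\lfloor n/2\rfloor$ and $n_k=\lfloor n/\{4(K-k+1)^2\}\rfloor$ for $2\le k\le K$. From the first block compute
\[
\hat\Sigma=\frac1{n_1}\sum_iW_iW_i^T-\Sigma_u,\qquad \hat\theta=\frac1{n_1}\sum_iY_iW_i .
\]
Let $\mathcal N(b)=b/(b^T\hat\Sigma b)^{1/2}$ and $b_1=\mathcal N(\hat\Sigma^{-1}\hat\theta)$. For $k=2,\ldots,K$, apply the following steps to block $k$, with $b=b_{k-1}$.

\medskip\noindent\textbf{(I) Simulation step}

Draw independent $V_i\sim N(0,I_p)$ and set $W_i(\lambda)=W_i+(\lambda\Sigma_u)^{1/2}V_i$.

\medskip\noindent\textbf{(II) Estimation step}

For $2\le j\le k$ and $\lambda\in\{0,2/j,4/j,\ldots,2\}$, compute the sample versions of the four moments in (\ref{MOM}), with $W_i(\lambda)$ in place of $X_i$.

\medskip\noindent\textbf{(III) Extrapolation step}

Interpolate each moment of order $j$ by a polynomial of degree $j$ in $\lambda$, and evaluate it at $\lambda=-1$. Substitute these values into $\Gamma_k$ to obtain $\hat\Gamma_k(b)$, and set
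\[
b_k=\mathcal N\big(\hat\Sigma^{-1}\{\hat\theta+\hat\Gamma_k(b_{k-1})\}\big).
\]

The estimator is $\hat\beta=b_K/\|b_K\|$, or a fixed unit vector if some step is undefined. We call this the \emph{general version}.

For independent covariates we use a \emph{product version}. Add independent $N(0,\|\Sigma_u\|I_p-\Sigma_u)$ noise to the $W_i$, so that the error covariance becomes $\sigma^2I_p$. On block $k$ form
\[
\hat{\mathcal M}(u)=\prod_{l=1}^p\hat{\mathcal M}_l(u_l),\qquad
\hat{\mathcal M}_l(u_l)=\frac1{n_k}\sum_i\exp(u_lW_{il}-\sigma^2u_l^2/2).
\]
Estimate $\rho_j(b)$ and $m_j(b)$ by the coefficients of $z^j/\sqrt{j!}$ in $e^{-z^2/2}\hat{\mathcal M}(zb)$ and $e^{-z^2/2}(\nabla\hat{\mathcal M})(zb)$. The rest of the algorithm is unchanged.

\medskip
\emph{Remark 1.} We extrapolate polynomial moments, whose means are polynomials in $\lambda$. The extrapolation is then exact, a property that goes back to Stefanski and Cook (1995). Hermite expansions were used for single-index models with a normal, error-free design by Eftekhari, Banerjee and Ritov (2021), in order to reduce variance. Here they remove the bias caused by a non-normal design.

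\subsection{Asymptotic properties}

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm. Fix $\eta\in(0,1/10]$ and $L\ge L_0$, where $L_0$ is a sufficiently large absolute constant. Positive constants $c,C,c_1,C_1,\ldots$ depend only on $L$ and $\eta$, and $c,C$ may change between occurrences. Throughout, $n\ge3$ and $2\le p\le n$.

\begin{enumerate}
\item[(C1)] $EX=0$, the eigenvalues of $\Sigma$ lie in $[1/L,L]$, and for all symmetric $A$ and $q\ge2$,
\[
\|X^TAX-\tr(A\Sigma)\|_q\le L(\sqrt q\,\|A\|_F+q\|A\|).
\]
\item[(C2)] $g$ is $L$-Lipschitz, $|g(0)|\le L$, $E(\varepsilon^2|X)\le L$, and $E(Y\beta^TX)\ge1/L$.
\item[(C3)] $\|\Sigma_u\|\le L$.
\item[(C4)] The coordinates of $X$ are independent, $|Ee^{\ii uX_l}|\le\exp\{-\min(u^2,1)/L\}$ for all real $u$ and all $l$, and $\max_l\beta_l^2\le1/d$ for an integer $1\le d\le p$.
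\item[(C5)] The eigenvalues of $\Sigma_u$ are at least $1/L$.
\end{enumerate}

\emph{Remark 2.} The inequality in (C1) is the Hanson--Wright inequality. It holds for bounded linear images of vectors with independent sub-Gaussian coordinates (Rudelson and Vershynin, 2013), and for all centered vectors with the convex concentration property (Adamczak, 2015). Discrete designs are allowed. The last part of (C2) fixes the sign of $\beta$ and excludes links that are uncorrelated with the index. The bound on characteristic functions in (C4) is a form of Cram\'er's condition. It holds whenever the densities and variances are bounded, as one sees from $1-|Ee^{\ii uX_l}|^2=2E\sin^2\{u(X_l-X_l')/2\}$ with $X_l'$ an independent copy. Condition (C5) is used only for lower bounds.

\medskip
For a given $\Sigma_u$, let $\Ri$ be the infimum of those $\delta$ for which some estimator $\tilde\beta$, possibly randomized, satisfies
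\begin{equation}\label{ACC}
P(\|\tilde\beta-\beta\|\le\delta)\ge1-\eta
\end{equation}
in every model obeying (C1), (C2) and (C4).

\begin{theo}\label{IND}
Suppose that (C1)--(C4) hold. For a sufficiently small $c_1$, the product version with $K=\max\{1,\lfloor c_1\min(d,\log(n/p))\rfloor\}$ satisfies, with probability at least $1-\eta$,
\[
\|\hat\beta-\beta\|\le C\big(\sqrt{p/n}+e^{-cd}\big).
\]
If also (C5) holds and $2d\le p$, then
\[
c\sqrt{p/n}+e^{-Cd}(\log n)^{-3/2}\ \le\ \Ri\ \le\ C\big(\sqrt{p/n}+e^{-cd}\big).
\]
\end{theo}

Theorem \ref{IND} gives the parametric rate at a fixed error variance as soon as $d\ge C\log n$. It applies to every index allowed by (C4), and the marginal distributions are unknown. The lower bound with $d=1$ shows that some restriction on the index is needed in every dimension.

For dependent covariates we follow Hall and Li (1993) and discard a small set of directions. Let $\Rd$ be the infimum of those $\delta$ for which some estimator has the following property. For each distribution $F$ of $X$ obeying (C1), there is a set $B_F$ of unit vectors, of uniform measure at least $1-\eta$, such that (\ref{ACC}) holds whenever $\beta\in B_F$ and (C2) holds. The estimator may not depend on $F$. Put
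\[
\kappa=\frac{\log n}{\log(e+p/\log n)} .
\]

\begin{theo}\label{DEP}
Suppose that (C3) holds.

(a) For each $F$ obeying (C1), there is a set $B_F$ of uniform measure at least $1-\eta$ with the following property. If $\beta\in B_F$, (C2) holds and $1\le K\le cp$, then the general version satisfies, with probability at least $1-\eta$,
\[
\|\hat\beta-\beta\|\le C(K/p)^{K/36}+C^K\sqrt{p/n}.
\]

(b) If (C5) holds, then
\begin{equation}\label{B1}
c\,e^{c\kappa}\sqrt{p/n}\ \le\ \Rd\ \le\ e^{C\kappa}\sqrt{p/n},
\end{equation}
and, for $p\le\sqrt n$,
\begin{equation}\label{B2}
e^{-Cp}(\log n)^{-C}\ \le\ \Rd\ \le\ Ce^{-c\min(p,\log n)} .
\end{equation}
\end{theo}

The lower bounds in Theorem \ref{DEP} are proved with bounded covariates, a two-valued response and a single link with two bounded derivatives. That link depends on $(n,p)$ and may be revealed to the statistician. The following thresholds can be read off from the two theorems.

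\begin{coro}
Assume (C3) and (C5), and let $n\to\infty$ with $2\le p\le\sqrt n$.
\begin{enumerate}
\item[(i)] Let $2d\le p$. Then $\Ri=O(\sqrt{p/n})$ if $d\ge C\log n$, and $\Ri/\sqrt{p/n}\to\infty$ if $d\le c\log n$. If $d=o(\log n)$, then $\Ri=n^{-o(1)}$.
\item[(ii)] $\Rd=O(n^{-a})$ for some $a>0$ if and only if $\liminf p/\log n>0$.
\item[(iii)] $\Rd=n^{o(1)}\sqrt{p/n}$ if and only if $p/\log n\to\infty$.
\item[(iv)] $\Rd=O(\sqrt{p/n})$ if and only if $\liminf\log p/\log n>0$.
\end{enumerate}
\end{coro}

One mechanism underlies the losses relative to the parametric rate. The measurement error hides a fast oscillation of the link, and it also hides a fast oscillation of the design density. Their product, however, has a slowly varying part that can imitate a change of $\beta$. The size of this part falls rapidly with the dimension. Products of nuisance perturbations appear in the lower bounds of Robins et al.\ (2009), and hiding a perturbation under normal noise by matching moments is as in Cai and Low (2011). For Theorem \ref{DEP} a single design must be difficult in most directions at once. We arrange this with a random design and a variant of the van Trees argument (Gill and Levit, 1995).

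\section{An example}

Let $\zeta$ be a bounded random variable with a bounded density, mean zero, variance one and third moment $\mu\ne0$. For even $p$, let the $X_l$ be independent, with $X_l$ distributed as $(-1)^l\zeta$. Take $\beta=p^{-1/2}(1,\ldots,1)^T$, $g(t)=t+\cos t$, standard normal $\varepsilon$ and $\Sigma_u=I_p$. Conditions (C1)--(C5) hold for a suitable $L$, with $d=p$. With $u=p^{-1/2}$,
\[
\theta_{(l)}-\beta_l=|Ee^{\ii u\zeta}|^p\,{\rm Re}\,\frac{E(X_le^{\ii uX_l})}{Ee^{\ii uX_l}}
=(-1)^{l+1}\frac{\mu}{2\sqrt e\,p}\{1+o(1)\},
\]
where $\theta_{(l)}$ is the $l$th coordinate of $\theta$. The vector $\theta-\beta$ is orthogonal to $\beta$, so the corrected least squares direction has a bias of order $p^{-1/2}$. When $p$ is a large multiple of $\log n$, this bias is of order $(\log n)^{-1/2}$. By Theorem \ref{IND}, the product version then has error $O\{(\log n/n)^{1/2}\}$.

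\section{Conclusion}

Under (C1)--(C3) and (C5), the number of covariates decides how well the index can be estimated. With independent covariates and a spread-out index, logarithmically many suffice for the parametric rate. With unknown dependence and a typical index, logarithmically many give a polynomial rate, but the parametric rate needs polynomially many.

The constants in the exponents of our upper and lower bounds do not match, and we have not tried to make them realistic for small samples. We have not derived a limit distribution or studied estimation of $g$. It would also be useful to know which forms of weak dependence retain the logarithmic threshold of Theorem \ref{IND}.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Put $\gamma=\beta/(\beta^T\Sigma\beta)^{1/2}$ and $T=\gamma^TX$. Let $|v|_*$ be the distance from $v$ to the line spanned by $\Sigma\beta$. Condition (C1), with $A=vv^T$ and $A=I_p$, gives
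\begin{equation}\label{SG}
\|v^TX\|_q\le C\sqrt q\,\|v\|,\qquad \big\|\,\|X\|^2-\tr\Sigma\,\big\|_q\le C(\sqrt{pq}+q).
\end{equation}
We use the standard facts
\begin{equation}\label{HER}
h_j'=\sqrt j\,h_{j-1},\qquad \sum_j\frac{h_j(t)z^j}{\sqrt{j!}}=e^{zt-z^2/2},\qquad |h_j(t)|\le\frac{(|t|+\sqrt j)^j}{\sqrt{j!}} .
\end{equation}
For $\|b\|\le C$ they yield $\|h_j(b^TX)\|_8\le C^j$, and the same holds for $W(\lambda)$ with $0\le\lambda\le2$. By H\"older's inequality, the moments (\ref{MOM}) and their first two derivatives in $b$ have operator norms at most $C^{j+1}$. The first two derivatives of $\Gamma_k$ are therefore bounded by $C^k$.

Let $Q$ be a polynomial of degree at most $j+1$. Then $E\{Q(W(\lambda))|X,Y\}$ is a polynomial in $\lambda$ of degree at most $(j+1)/2$, equal to $Q(X)$ at $\lambda=-1$. So step (III) gives unbiased estimates. Its Lagrange weights have absolute sum at most $\sum_l3^j(j/2)^j/\{l!(j-l)!\}\le(3e)^j$. Hence, for fixed $\|b\|\le C$, each extrapolated moment of order $j$ has root mean squared error at most
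\begin{equation}\label{RMS}
C^j\sqrt{p/n_k}.
\end{equation}
The covariance bound for sub-Gaussian vectors (Vershynin, 2018, Theorem 4.7.1) and a variance calculation give
\begin{equation}\label{COV}
E\|\hat\Sigma-\Sigma\|+E\|\hat\theta-\theta\|\le C\sqrt{p/n}.
\end{equation}

For $\psi\in L^2(\phi)$, let $\psi^{>k}=\psi-\sum_{l\le k}h_l\int\psi h_l\phi$. Define
\[
\mathcal R_k(b)=\sup\big\|E\{X^{\otimes i}(\tilde gh_j)^{>k}(b^TX)\}\big\|.
\]
The supremum is over $i\in\{0,1\}$, $j\le k+1$, and all $\tilde g$ whose Lipschitz constant and absolute value at zero are at most a large constant $C$. Let $b=r\beta$ with $c\le r\le C$, and take $\tilde g=g(\cdot/r)$. The matrix $G_{jl}=\int\tilde gh_jh_l\phi$ is symmetric, so $\sum_{j,l\le k}G_{jl}(\rho_jm_l-\rho_lm_j)=0$. Consequently
\begin{align*}
\theta-y_1\Sigma b+\Gamma_k(b)&=\sum_{j=0}^k(\rho_j\theta_j-y_jm_j)\\
&=\sum_{j=0}^k\big[\rho_jE\{X(\tilde gh_j)^{>k}(b^TX)\}-m_jE\{(\tilde gh_j)^{>k}(b^TX)\}\big].
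\end{align*}
Also, the linear part of $\tilde gh_2$ contributes only a multiple of $\Sigma\beta$ to $\theta_2$. Therefore
\begin{equation}\label{REM}
|\theta+\Gamma_k(b)|_*\le C^k\mathcal R_k(b),\qquad |\theta_2(b)|_*\le\mathcal R_1(b).
\end{equation}

Let $\mathcal C_3$ and $\mathcal C_4$ be the third and fourth cumulant tensors of $X$, so that $\mathcal C_3(\gamma)$ and $\mathcal C_4(\gamma,\gamma)$ are matrices. We call a model \emph{$D$-regular} if, for $1\le k\le cD$,
\begin{align}
\|E\{X^{\otimes i}h_k(T)\}\|&\le C^k(k/D)^{(k-i)/12},\qquad i\in\{0,1,2\},\ i<k,\label{R1}\\
|\theta+\Gamma_k(\gamma)|_*&\le C^k(k/D)^{k/12},\label{R2}\\
|\theta_2(\gamma)|_*+\|\mathcal C_3(\gamma)\|+\|\mathcal C_4(\gamma,\gamma)\|&\le CD^{-1/12}.\label{R3}
\end{align}
Write $\delta_k=\|b_k-\gamma\|$ and
\[
Z_k=\|\hat\Sigma-\Sigma\|+\|\hat\theta-\theta\|+\|\hat\Gamma_k(b_{k-1})-\Gamma_k(b_{k-1})\|,
\]
with the last term omitted when $k=1$.

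\begin{lemm}\label{ITER}
Suppose that (C1) and (C2) hold and the model is $D$-regular. For each constant $c_*>0$ there are $c,C$ with the following property. Let $1\le K\le cD$, and let $e_1,\ldots,e_K\le C^{-K}$ satisfy $e_{k-1}\le8e_k$. Suppose that $Z_k\le e_k$ for $k=1$ and for every $2\le k\le K$ with $\delta_{k-1}\le c_*/k$. Then $\|\hat\beta-\beta\|\le C\{(K/D)^{K/36}+e_K\}$.
\end{lemm}

\textbf{Proof:} Suppose that $\|v-\theta\|$ and $\|\hat\Sigma-\Sigma\|$ are at most a small constant $c_0$. By (C2), $a=\gamma^Tv\ge c$. The bounded map $I_p-\Sigma\gamma\gamma^T$ annihilates $\Sigma\beta$, so $\|v-a\Sigma\gamma\|\le C|v|_*$. It follows that
\begin{equation}\label{STEP}
\|\mathcal N(\hat\Sigma^{-1}v)-\gamma\|\le C(|v|_*+\|\hat\Sigma-\Sigma\|).
\end{equation}

Let $M_j=E\{XX^Th_j(T)\}$. At $b=\gamma$ we have $\nabla\rho_j=\sqrt j\,m_{j-1}$ and $\nabla m_j=\sqrt j\,M_{j-1}$. When $K/D$ is small, the bounds (\ref{R1}) can be summed against $C^j$. They give $\|\Gamma_k(\gamma)\|\le CD^{-1/12}$. They also show that the terms of $\nabla\Gamma_k(\gamma)v$ have total norm at most $CD^{-1/12}\|v\|$, apart from
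\[
\sqrt2\,\theta_2m_1^Tv,\qquad -\sqrt2\,y_2M_1v,\qquad -\sqrt3\,y_3M_2v .
\]
Now $M_1=\mathcal C_3(\gamma)$ and $\sqrt2M_2=\mathcal C_4(\gamma,\gamma)+2\Sigma\gamma\gamma^T\Sigma$. Thus (\ref{R3}) gives $|\nabla\Gamma_k(\gamma)v|_*\le CD^{-1/12}\|v\|$.

Apply (\ref{STEP}) to $v=\hat\theta+\hat\Gamma_k(b_{k-1})$, and use (\ref{R2}) and Taylor's formula. For a constant $C_1$ we obtain $\delta_1\le C_1(D^{-1/12}+e_1)$ and
\begin{equation}\label{REC}
\delta_k\le C_1^k(k/D)^{k/12}+C_1D^{-1/12}\delta_{k-1}+C_1^k\delta_{k-1}^2+C_1e_k .
\end{equation}
The second bound is valid provided that
\begin{equation}\label{SIDE}
\delta_{k-1}\le c_*/k,\qquad C_1D^{-1/12}+C_1^k\delta_{k-1}+e_k\le c_0 .
\end{equation}

We show by induction that $\delta_k\le a_k+2C_1e_k$, where $a_k=(k/D)^{(k+1)/36}$. Since $D\ge1/c$, this holds for $k=1$ if $c$ is small. If it holds for $k-1$, then $\delta_{k-1}\le c^{k/36}+2C_1C^{-k}$. This gives (\ref{SIDE}) for small $c$ and large $C$. Next,
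\[
\max\{(k/D)^{k/12},a_{k-1}^2\}\le a_k(k/D)^{k/72},\qquad D^{-1/12}a_{k-1}\le D^{-1/18}a_k .
\]
Use $\delta_{k-1}^2\le2a_{k-1}^2+8C_1^2e_{k-1}^2$ in (\ref{REC}). The terms free of $e_{k-1}$ and $e_k$ sum to at most $a_k$. The terms containing $e_{k-1}$ sum to at most $(16C_1^2D^{-1/12}+64C_1^{K+2}C^{-K})e_k\le C_1e_k$. This completes the induction, and $\|\hat\beta-\beta\|\le C\delta_K$. \qed

\begin{lemm}\label{REGI}
Under (C1), (C2) and (C4), the model is $d$-regular.
\end{lemm}

\textbf{Proof:} Let $\mathcal M_l(u)=Ee^{uX_l}$ and $\mathcal K_l=\log\mathcal M_l$. For complex $|u|\le c$, (\ref{SG}) gives
\begin{equation}\label{CGF}
\mathcal K_l(u)=\Sigma_{ll}u^2/2+O(|u|^3),\qquad |\mathcal K_l'(u)|\le C|u|,\qquad |\mathcal K_l''(u)|\le C .
\end{equation}
Let $V$ be a product of $i\le2$ linear forms in $X$ with unit coefficient vectors, and put $\alpha_l=E\{Vh_l(T)\}$. Since $\max_l\gamma_l^2\le L/d$, the entire function
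\[
\Phi(z)=e^{-z^2/2}E(Ve^{zT})=\sum_l\alpha_lz^l/\sqrt{l!}
\]
satisfies $|\Phi(z)|\le C(1+|z|)^i\exp(C|z|^3/\sqrt d)$ for $|z|\le c\sqrt d$. Put $\tau=(d/k)^{1/6}$ and $r=\tau\sqrt k$. For $k\le cd$ we get $|\Phi|\le C^kr^i$ on $|z|=r$. Cauchy's estimate gives $|\alpha_k|\le C^k\tau^{-(k-i)}$, which implies (\ref{R1}). The matrices $\mathcal C_3(\gamma)$ and $\mathcal C_4(\gamma,\gamma)$ are diagonal, with entries $O(d^{-1/2})$. By (\ref{REM}), it remains to prove that $\mathcal R_k(\gamma)\le C^k\tau^{-k/2}$.

Let $i\le1$, and define the signed measure
\[
\Delta(dt)=E(V;T\in dt)-\sum_{l\le k}\alpha_lh_l(t)\phi(t)\,dt .
\]
Then $E\{V\psi^{>k}(T)\}=\int\psi\,d\Delta$. The Fourier transform of $\Delta$ is
\[
\hat\Delta(\omega)=e^{-\omega^2/2}\sum_{l>k}\alpha_l(\ii\omega)^l/\sqrt{l!}.
\]
For $|\omega|\le r/2$, Cauchy's estimate gives $|\hat\Delta(\omega)|\le C^kre^{-\omega^2/2}(|\omega|/r)^{k+1}\le C^k\tau^{-k}$.

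For $|\omega|>r/2$ we treat the two parts of $\Delta$ separately. The transform of the second is at most $C^ke^{-\omega^2/4}$, since $|\alpha_l|\le C^{l+1}$ and $|\omega|^l/\sqrt{l!}\le2^{l/2}e^{\omega^2/4}$. For the first, put $s_l=\min(1,\omega^2\gamma_l^2)$ and $s=\sum_ls_l\ge c\min(\omega^2,d)$. We have $|Ee^{\ii\omega\gamma_lX_l}|\le e^{-s_l/L}$ and $|E(X_le^{\ii\omega\gamma_lX_l})|^2\le Cs_l$. By independence, $|E(Ve^{\ii\omega T})|\le C(1+s)^{1/2}e^{-s/L}\le Ce^{-cr^2}$. Since $e^{-cr^2}\le C^k\tau^{-k}$, we conclude that $\sup|\hat\Delta|\le C^k\tau^{-k}$.

Now take $\psi=\tilde gh_j$ with $j\le k+1$, and let $t_0=\sqrt k\,\tau^{1/10}$. Let $\chi$ be the piecewise linear function that equals one on $[-t_0,t_0]$ and vanishes outside $[-t_0-1,t_0+1]$. By (\ref{HER}), the Sobolev norm satisfies
\[
\|\chi\psi\|_{H^1}\le C^k\tau^{(k+5/2)/10}\le C^k\tau^{k/2}.
\]
This norm controls the $L^1$ norm of the Fourier transform of $\chi\psi$. Hence $|\int\chi\psi\,d\Delta|\le C^k\tau^{-k/2}$. Finally, H\"older's inequality and (\ref{SG}) bound $|\int(1-\chi)\psi\,d\Delta|$ by $C^ke^{-ct_0^2}\le C^k\tau^{-k}$. \qed

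\begin{lemm}\label{PROD}
Assume (C1)--(C4). There is a constant $c_*$ such that the product version satisfies $E\|\hat\Gamma_k(b)-\Gamma_k(b)\|\le C\sqrt{p/n_k}$ whenever $k\le c_*d$, $\|b-\gamma\|\le c_*/k$ and $n_k\ge p$.
\end{lemm}

\textbf{Proof:} Let $A$ be a large constant, and choose $c_*$ small in terms of $A$. For $2\le j\le k$, take $|z|^2=Aj$ and $u=zb$. Then $\max_l|u_l|\le C\sqrt{Ac_*}$ and $|b^T\Sigma b-1|\le Cc_*$. With $\mathcal M=\prod_l\mathcal M_l$, (\ref{CGF}) gives
\[
|e^{-z^2/2}\mathcal M(u)|\le e^j,\qquad \|e^{-z^2/2}\nabla\mathcal M(u)\|\le C|z|e^j .
\]
Write $\hat{\mathcal M}_l(u_l)=\mathcal M_l(u_l)(1+\xi_l)$. The $\xi_l$ are independent and centered, with $E|\xi_l|^2\le C|u_l|^2/n_k$. These variances sum to at most $CAj/n_k\le1$. Any product of distinct factors $1+\xi_l$ therefore has mean one and variance at most $CAj/n_k$. Moreover,
\[
\frac{\partial_l\hat{\mathcal M}}{\mathcal M}=\frac{\hat{\mathcal M}_l'}{\mathcal M_l}\prod_{l'\ne l}(1+\xi_{l'}).
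\]
The first factor is independent of the product, and has mean $\mathcal K_l'(u_l)=O(1)$ and variance $O(1/n_k)$. So this ratio also has variance at most $CAj/n_k$.

Cauchy's formula on $|z|^2=Aj$ now bounds $|\rho_j(b)|+\|m_j(b)\|$ by $C\sqrt A(2e/\sqrt A)^j$. It bounds the root mean squared errors of their estimates by the same quantity times $\sqrt{p/n_k}$. With (\ref{RMS}) and the Cauchy--Schwarz inequality, this gives
\[
E\|\hat\Gamma_k(b)-\Gamma_k(b)\|\le\sqrt{Ap/n_k}\,\sum_{j\ge2}(C/\sqrt A)^j ,
\]
where $C$ does not depend on $A$. Take $A\ge4C^2$. \qed

\begin{lemm}\label{REGD}
For each $F$ obeying (C1), there is a set $B_F$ of uniform measure at least $1-\eta$ such that every model with $\beta\in B_F$ that obeys (C2) is $p$-regular.
\end{lemm}

\textbf{Proof:} Rescaling $X$ changes only the constants, so assume $\tr\Sigma=p$. We may also assume that $p$ is large, since otherwise there is no $k$ with $1\le k\le cp$. We first work with $G\sim N(0,I_p/p)$, independent of $X$, in place of $\gamma$. Independent copies of $X$ are used as in Hall and Li (1993), and the trace of a fourth power as in Leeb (2013).

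\emph{Step 1.} Let $1\le l\le p$, and let $\psi\in L^2(\phi)$ be orthogonal to the polynomials of degree less than $l$. We claim that, for $i\le2$,
\begin{equation}\label{KEY}
E_G\big\|E_X\{X^{\otimes i}\psi(G^TX)\}\big\|_F^2\le p^{i/2}(Cl/p)^{l/2}\big\{\|\psi\|_{L^2(\phi)}^2+\|\psi(G^TX)\|_4^2\big\}.
\end{equation}
Let $X'$ be an independent copy of $X$, and put $S=G^TX$ and $S'=G^TX'$. The left side equals $E\{(X^TX')^i\psi(S)\psi(S')\}$. Given $(X,X')$, the pair $(S,S')$ is $N(0,I_2+\Delta)$. Let $\bar\Delta$ be the largest absolute entry of $\Delta$. By (\ref{SG}), $\|X^TX'\|_q\le C\sqrt{pq}$ and $\|\bar\Delta\|_q\le C\sqrt{q/p}$ for $2\le q\le4p$.

The numbers $\alpha_{ab}=E_G\{h_a(S)h_b(S')\}$ have the generating function
\[
\sum_{a,b}\alpha_{ab}\frac{u^av^b}{\sqrt{a!b!}}=\exp\{(u,v)\Delta(u,v)^T/2\},
\]
whose coefficients are dominated by those of $\exp\{\bar\Delta(u+v)^2/2\}$. Thus $\alpha_{ab}=0$ for odd $a+b$, and
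\[
\sum_{a+b=2j}\alpha_{ab}^2\le\binom{2j}{j}4^j(\bar\Delta/2)^{2j}\le(2\bar\Delta)^{2j}.
\]
If $\bar\Delta\le1/4$, the density of $(S,S')$ relative to $\phi\otimes\phi$ is square integrable. Parseval's identity then gives $|E_G\psi(S)\psi(S')|\le2(2\bar\Delta)^l\|\psi\|_{L^2(\phi)}^2$. Otherwise we use the bound $(4\bar\Delta)^lE_G|\psi(S)\psi(S')|$. H\"older's inequality with four equal exponents proves (\ref{KEY}).

\emph{Step 2.} Let $k<p$. By (\ref{SG}) and (\ref{HER}), $\|h_j(S)\|_8\le C^j$ for $j\le p$. Taking $\psi=h_k$ in (\ref{KEY}) gives
\begin{equation}\label{G1}
E_G\|E_X\{X^{\otimes i}h_k(G^TX)\}\|\le C^k(k/p)^{(k-i)/4}.
\end{equation}
A Lipschitz function can be written as $\tilde g=\tilde g(0)+\int\tilde g'(u)\chi_u\,du$, where $\chi_u(t)=1\{0<u<t\}-1\{t<u<0\}$. We have $|\chi_u(t)|\le(1+t^2)/(1+u^2)$. For $\psi=(\chi_uh_j)^{>k}$ and $j\le k+1$, both norms on the right of (\ref{KEY}) are therefore at most $C^k/(1+u^2)$. Apply (\ref{KEY}) with $l=k+1$ to these functions and to $h_j^{>k}$. Integrating over $u$ and summing over $i$ and $j$, we get
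\begin{equation}\label{G2}
E\,\mathcal R_k(G)\le C^k(k/p)^{k/4}.
\end{equation}

\emph{Step 3.} By (C1), ${\rm var}(X^TAX)\le C\|A\|_F^2$. Equip all tensor spaces with the Frobenius norm. Then $\mathcal C_3$ has norm at most $C$ as a map from vectors to matrices, and $\mathcal C_4$ has norm at most $C$ as a map from matrices to matrices. Consequently
\[
\|\mathcal C_3\|_F\le C\sqrt p,\qquad \|\mathcal C_4\|_F\le Cp,\qquad \|\mathcal C_4(I_p)\|_F\le C\sqrt p,
\]
and $\mathcal C_4$ has norm at most $C\sqrt p$ as a map from vectors to 3-tensors.

By Wick's formula, $p^4E\,\tr\{\mathcal C_4(G,G)^4\}$ is a sum of 105 complete contractions of four copies of $\mathcal C_4$. In each of them the copies are joined in a cycle. Order the copies along this cycle, and view each as a map from the indices it shares with earlier copies to those it shares with later ones. The contraction is at most the product of the norms of these four maps. The first and last norms are at most $Cp$. Each middle copy has an incoming and an outgoing index, so its norm is at most $C\sqrt p$. These bounds also cover a copy whose other two indices are paired with each other. Each contraction is thus at most $Cp^3$. For $\mathcal C_3$ the same argument gives $p^2E\,\tr\{\mathcal C_3(G)^4\}\le Cp$. Hence
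\begin{equation}\label{G3}
E\|\mathcal C_3(G)\|+E\|\mathcal C_4(G,G)\|\le Cp^{-1/4}.
\end{equation}

\emph{Step 4.} Let $\beta=G/\|G\|$, which is uniform and independent of $\|G\|$. The variable $\beta^T\Sigma\beta$ has mean one and variance $O(1/p)$. With probability at least $1-\eta/2$, therefore, $\|\gamma\|$ lies in $I=[1-Cp^{-1/2},1+Cp^{-1/2}]$. For large $p$, the density of $\|G\|$ is at least $c\sqrt p$ on $I$.

Fix $g$ and $\beta$, and replace $\gamma$ by $r\beta$ on the left sides of (\ref{R1})--(\ref{R3}). Each term becomes a seminorm of a polynomial $Q(r)$ of degree at most $2k$. Nikolskii's inequality, applied to linear functionals of $Q$, gives
\[
\max_I|Q|\le(2k+1)^2|I|^{-1}\int_I|Q(r)|\,dr .
\]
By (\ref{REM}) and (\ref{G1})--(\ref{G3}), the required bounds thus hold in expectation over $\beta$, after taking suprema over $g$ and $r\in I$. Apply Markov's inequality with an extra factor $C2^k$, and take a union bound over $k$. \qed

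\medskip
The next two lemmas concern lower bounds. Adding independent noise to $W$ cannot make estimation easier, so under (C5) we may take $\Sigma_u=\sigma^2I_p$ with $\sigma^2=1/L$. We use two product distributions $F_0$, each with a sequence of orthogonal projections $P_k$ in $L^2(F_0)$.
\begin{itemize}
\item \emph{Case I.} All coordinates are uniform on $\{-1,1\}$, and $P_k$ projects on the polynomials of total degree at most $k$.
\item \emph{Case II.} $X_1$ is uniform on $[-1,1]$ and the other coordinates are uniform on $\{-1,1\}$. Here $P_k$ projects on the functions that are polynomials of degree at most $k$ in $x_1$.
\end{itemize}
Let $\mathcal E\zeta=E\{\zeta(X)|W\}$ under $F_0$. Put $t=\beta^Tx$, and identify functions of $t$ with multiplication operators. Norms of functions are $L^2$ norms under $F_0$.

\begin{lemm}\label{OPER}
Let $k\ge3$. In Case I, let $k\le p/6400$, $\omega=10\sqrt k$ and $J=k+\lceil(8e\omega)^2\rceil$. In Case II, let $\omega=C_1k^2\sqrt p$ with $C_1$ large, and $J=k+\lceil8\omega\rceil$. Put
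\[
g(t)=\sin t+a\cos\omega t,\qquad a=1/(100\omega^2).
\]
There is a $Cp$-Lipschitz function $w$ from the unit sphere to $[0,1]$, with mean at least $3/4$, that has the following property. For $\beta$ in the support of $w$, there is a linear map $\mathcal T$ from $L^2(F_0)$ into the range of $P_J-P_{2k}$, continuous in $\beta$, such that
\[
\|\mathcal T\|\le C\omega^2,\qquad \|\mathcal E\mathcal T\chi\|+\|\mathcal E\{g(t)\mathcal T\chi-\chi\}\|\le C\omega^2e^{-ck}\|\chi\| .
\]
\end{lemm}

\textbf{Proof:} We first show that, for $\beta$ in the support of a suitable $w$,
\begin{gather}
\|\mathcal E(I-P_k)\|\le Ce^{-ck},\label{O1}\\
\|(I-P_{2k})e^{\pm\ii t}P_k\|\le Ce^{-k},\qquad \|(I-P_J)e^{\pm\ii\omega t}P_k\|\le1/8,\label{O2}\\
\|P_{2k}e^{\ii\nu t}P_{2k}\|\le1/8\qquad\text{for }|\nu|\in\{\omega,2\omega\}.\label{O3}
\end{gather}

\emph{Case I.} The operator $\mathcal E$ maps $\prod_{l\in S}x_l$ to $\prod_{l\in S}\tanh(W_l/\sigma^2)$. These images are orthogonal, with norms at most $e^{-c|S|}$, which proves (\ref{O1}). Bonami's inequality states that $\|Q\|_q\le(q-1)^{k/2}\|Q\|_2$ for $q\ge2$ and $Q$ of degree at most $k$ (O'Donnell, 2014, Chapter 9). Together with Taylor's formula it gives
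\[
\|(I-P_{k+j})e^{\ii\nu t}Q\|\le|\nu|^j\|t^j\|_4\|Q\|_4/j!\le3^{k/2}(2e|\nu|/\sqrt j)^j\|Q\|,
\]
which proves (\ref{O2}).

In the bases $\{1,x_l\}$, the operator $e^{\ii\nu t}$ is the tensor product of the unitary matrices
\[
O_l=\begin{pmatrix}\cos\nu\beta_l&\ii\sin\nu\beta_l\\ \ii\sin\nu\beta_l&\cos\nu\beta_l\end{pmatrix}.
\]
Let $\Lambda={\rm diag}(1,1/2)$. For a unit vector $z=(z_0,z_1)^T$ and $z'=O_l\Lambda z$, we have
\[
\|\Lambda z'\|^2=1-\tfrac34(|z_1|^2+|z_1'|^2),\qquad |\sin\nu\beta_l|\le|z_1'|+\tfrac32|z_1| .
\]
Hence $\|\Lambda O_l\Lambda\|^2\le1-\frac15\sin^2\nu\beta_l$. The inverse of $\Lambda^{\otimes p}$ has norm at most $4^k$ on the range of $P_{2k}$, so
\[
\|P_{2k}e^{\ii\nu t}P_{2k}\|\le16^k\exp\Big(-\frac1{10}\sum_l\sin^2\nu\beta_l\Big).
\]
Take $w=\min\{1,(2-p\sum_l\beta_l^4/12)_+\}$. Its mean is at least $3/4$, because $\sum_l\beta_l^4$ has mean $3/(p+2)$. On its support, $\sin^2x\ge x^2-x^4/3$ gives $\sum_l\sin^2\nu\beta_l\ge\nu^2-8\nu^4/p\ge50k$. This proves (\ref{O3}).

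\emph{Case II.} The operator $\mathcal E$ is a tensor product of contractions, so (\ref{O1}) concerns only the first coordinate. By Jensen's inequality, the density of $W_1$ is at least $e^{-1/(2\sigma^2)}$ times the $N(0,\sigma^2)$ density. The generating function in (\ref{HER}) then gives
\[
\|\mathcal E\zeta\|^2\le e^{1/(2\sigma^2)}\sum_j\frac{[E\{\zeta(X_1)X_1^j\}]^2}{\sigma^{2j}j!},
\]
and (\ref{O1}) follows. Taylor's formula in $x_1$ gives $\|(I-P_{k+j})e^{\ii\nu t}P_k\|\le|\nu|^j/j!$, which proves (\ref{O2}).

A polynomial $Q$ of degree at most $2k$ on $[-1,1]$ satisfies the Nikolskii and Markov inequalities $\|Q\|_\infty\le Ck\|Q\|$ and $\|Q'\|\le Ck^2\|Q\|$. One integration by parts in $x_1$ therefore bounds the norm in (\ref{O3}) by $Ck^2/|\nu\beta_1|$. Take $w=\min\{1,(10\sqrt p|\beta_1|-1)_+\}$. Then (\ref{O3}) holds on its support. The density of $\sqrt p\beta_1$ is at most $1/2$ on $[-1/5,1/5]$, so $w$ has mean at least $3/4$.

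\emph{Construction of $\mathcal T$.} Let $\mathcal T_0=(P_J-P_{2k})\cos(\omega t)P_k$. For $Q$ in the range of $P_k$, (\ref{O2}) and (\ref{O3}) give
\[
\|\mathcal T_0Q\|^2\ge\big(\tfrac12-\tfrac1{16}-\tfrac2{64}\big)\|Q\|^2\ge\tfrac14\|Q\|^2 .
\]
So $\mathcal T_0^*\mathcal T_0$ is invertible on that range. Put $\mathcal T=a^{-1}\mathcal T_0(\mathcal T_0^*\mathcal T_0)^{-1}P_k$. Then $\|\mathcal T\|\le2/a$, $P_{2k}\mathcal T=0$, and $P_k\,a\cos(\omega t)\mathcal T=P_k$. Hence
\[
P_k\{g(t)\mathcal T\chi-\chi\}=P_k\sin(t)(I-P_{2k})\mathcal T\chi .
\]
By the adjoint of (\ref{O2}), this has norm at most $Ca^{-1}e^{-k}\|\chi\|$. Apply (\ref{O1}) to the components orthogonal to the range of $P_k$. \qed

\begin{lemm}\label{VT}
Assume (C3) and (C5). Then $\Rd\ge c\sqrt{p/n}$. In either case of Lemma \ref{OPER}, with $N$ the rank of $P_J-P_{2k}$,
\[
\Rd\ge c\,\omega^{-2}\min\big\{e^{ck}\sqrt{p/n},\ (N^2J)^{-1}\big\}.
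\]
\end{lemm}

\textbf{Proof:} Products of Walsh and Legendre polynomials give an orthonormal basis $f_1,\ldots,f_N$ of the range of $P_J-P_{2k}$, with $|f_l|\le\sqrt{2J+1}$. Let $s=1/(100N\sqrt{2J+1})$. Draw $\vartheta_1,\ldots,\vartheta_N$ independently from the density $s^{-1}\cos^2\{\pi u/(2s)\}$ on $[-s,s]$, and call the joint density $\varpi$. Draw $\beta$ independently and uniformly. Put $\xi=\sum_l\vartheta_lf_l$, so that $|\xi|\le1/100$. Let $X$ have distribution $(1+\xi)\,dF_0$, and let $Y\in\{-4,4\}$ have conditional mean $g(\beta^TX)$.

These models are admissible. The function $\xi$ is orthogonal to all quadratic polynomials, so $X$ has the mean and covariance of $F_0$. It inherits (C1) from $F_0$, because $1+\xi\le2$. We have $|g|,|g'|,|g''|\le2$. Under $F_0$, symmetry and the inequality $\cos u\ge e^{-u^2}$ on $[-1,1]$ give
\[
E(t\sin t)=\sum_l\beta_lE(X_l\sin\beta_lX_l)\prod_{l'\ne l}E\cos(\beta_{l'}X_{l'})\ge\frac{\sin1}{3e}>0.1 .
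\]
The terms involving $a$ and $\xi$ change this by at most $0.03$. So (C2) holds for every $\beta$.

The density of $(Y,W)$, relative to a fair choice of $\pm4$ and the law of $W$ under $F_0$, is
\[
\ell=\mathcal E[(1+\xi)\{1+yg(t)/16\}]\ge1/3.
\]
Let $v_i$ be the $i$th column of $I_p-\beta\beta^T$. On the support of $w$ define
\[
\chi_i=(1+\xi)g'(t)v_i^Tx,\qquad \zeta_i=\mathcal T\chi_i,\qquad \mathcal D_i=v_i\cdot\nabla_\beta-\zeta_i\cdot\nabla_\vartheta ,
\]
where $\zeta_i$ is identified with its coefficient vector. Then
\[
\mathcal D_i\ell=-\mathcal E\zeta_i-(y/16)\,\mathcal E\{g(t)\zeta_i-\chi_i\}.
\]
Let $\mathcal L$ be the likelihood of the sample. Since $\|\chi_i\|\le3$ and scores have mean zero, Lemma \ref{OPER} gives $E(\mathcal D_i\log\mathcal L)^2\le Cn\omega^4e^{-2ck}$ at each such $(\beta,\vartheta)$.

Given an estimator $\tilde\beta$ and $\delta<1$, let $\psi$ be the projection of $\beta-\tilde\beta$ on the ball of radius $\delta$ about zero. Its Jacobian in $\beta$ is positive semidefinite, and is the identity when $\|\beta-\tilde\beta\|<\delta$. Thus, for almost every $\beta$,
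\[
\sum_iv_i\cdot\nabla_\beta\psi_i\ge(p-1)\,1\{\|\tilde\beta-\beta\|\le\delta\}.
\]
For fixed data, ${\rm div}_\beta(w\psi_i\mathcal Lv_i)$ integrates to zero over the sphere, and ${\rm div}_\vartheta(\mathcal L\varpi\zeta_i)$ integrates to zero over $\vartheta$. Hence $E(w\,v_i\cdot\nabla_\beta\psi_i)=-E(\psi_iS_i)$ under the joint law, where
\[
S_i=w\mathcal D_i\log\mathcal L+{\rm div}_\beta(wv_i)-w({\rm div}_\vartheta\zeta_i+\zeta_i\cdot\nabla\log\varpi).
\]
Here ${\rm div}_\beta v_i=-(p-1)\beta_i$, $|{\rm div}_\vartheta\zeta_i|\le2N\sqrt p\,\|\mathcal T\|$, and $E\|\nabla\log\varpi\|\le\pi\sqrt N/s$. The vector $S=(S_1,\ldots,S_p)$ therefore satisfies $E\|S\|\le C\omega^2(e^{-ck}\sqrt{np}+pN^2J)$. Since $\|\psi\|\le\delta$ and $E(1-w)\le1/4$,
\[
P(\|\tilde\beta-\beta\|\le\delta)\le\tfrac14+C\delta\omega^2\big(e^{-ck}\sqrt{n/p}+N^2J\big).
\]
If $\delta>\Rd$, some estimator makes the left side at least $(1-\eta)^2>3/4$. This proves the second bound. For the first, repeat the argument with $g=\sin$, $\xi=0$, $\zeta_i=0$ and $w=1$. Then $E\|S\|\le C\sqrt{np}$. \qed

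\medskip
\textbf{Proof of Theorem \ref{IND}:} \emph{Upper bound.} Put $\lambda=\log(n/p)$. If $c_1\min(d,\lambda)<1$, the bound is trivial for large $C$. Otherwise $K\le c_1d$ and $n/p\ge e^{K/c_1}$. For small $c_1$ this implies $n_k\ge p$ for all $k$.

Let $e_k=C_2(K-k+1)^3\sqrt{p/n}$, and take $c_*$ from Lemma \ref{PROD}. Block $k$ is independent of $b_{k-1}$. By that lemma, (\ref{COV}) and Markov's inequality,
\[
P(Z_k>e_k,\ \delta_{k-1}\le c_*/k)\le\frac{C}{C_2(K-k+1)^2},
\]
with no restriction on $\delta_{k-1}$ when $k=1$. For large $C_2$ these probabilities sum to at most $\eta$. If $c_1$ is small, the $e_k$ meet the requirements of Lemma \ref{ITER}. Lemmas \ref{ITER} and \ref{REGI} then give the bound $C\{(K/d)^{K/36}+\sqrt{p/n}\}$. For a large $C_3$, we have $(K/d)^{K/36}\le e^{-\lambda}$ if $d\ge C_3\lambda$, and $(K/d)^{K/36}\le e^{-cd}$ otherwise.

\emph{Parametric lower bound.} Take standard normal $X$ and $\varepsilon$, the link $g(t)=t$, and
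\[
\beta=\big(\sqrt{(1-\delta^2)/d}\,\mathbf 1_d^T,\ \delta(p-d)^{-1/2}u^T\big)^T,\qquad u\in\{-1,1\}^{p-d},
\]
with $\delta=c\sqrt{p/n}$. Since $p-d\ge d$, (C4) holds. Even if $X$ is observed, neighboring values of $u$ have Kullback--Leibler divergence at most $4c^2$. For small $c$, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) shows that every estimator of $u$ has worst-case expected Hamming error at least $0.4(p-d)$. An estimator satisfying (\ref{ACC}) with radius $\delta/4$ would give, by taking signs, an expected error of at most $(1/16+\eta)(p-d)$. Thus $\Ri\ge\delta/4$.

\emph{Exponential lower bound.} Again take $\Sigma_u=\sigma^2I_p$ with $\sigma^2=1/L$. Put
\[
m=2d,\quad t=\frac{x_1+\cdots+x_m}{\sqrt m},\quad \nu^2=C_4(m+\log n),\quad a=\frac1{100m\nu^2},\quad \delta=\frac{a}{2^{m+1}\nu}.
\]
We compare two models with $Y\in\{-4,4\}$. In the first, $X\sim N(0,I_p)$ and the regression function is $\mu_0=\sin(t+\delta x_1)$. In the second it is
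\[
\mu_1=\sin t+a\sin\{(1+\nu\sqrt m)t\}={\rm Im}\Big\{e^{\ii t}\Big(1+a\prod_{l\le m}e^{\ii\nu x_l}\Big)\Big\}.
\]
For the moment, give $X$ in the second model the signed density $f=\prod_{l\le m}f_l(x_l)$ relative to $N(0,I_p)$, where
\[
f_1(x)=1+2^ma^{-1}[\cos\{(\nu-\delta)x\}-\cos\nu x],\qquad f_l(x)=1+\cos\nu x\quad(l\ge2).
\]

Expand $f$ and $\mu_1f$ in exponentials $e^{\ii u^Tx}$, and call a term slow if $\max_l|u_l|<\nu/2$. The slow part of $f$ is $1$, and the slow part of $af\prod_le^{\ii\nu x_l}$ is $e^{\ii\delta x_1}-1$. So the slow part of $\mu_1f$ is exactly $\mu_0$. The other coefficients have absolute sum at most $C4^m/a$. Under the normal design,
\[
|E(e^{\ii u^TX}|W)|=\exp[-\sigma^2\|u\|^2/\{2(1+\sigma^2)\}].
\]
The two measures for $(Y,W)$ therefore differ by at most $C4^ma^{-1}e^{-c\nu^2}$ in total variation.

We have $|f_1(x)-1|\le|x|/(2\nu)$. Replace $f_1$ by one on $|x|>\nu$, and normalize each factor. This produces a product probability density and changes the measures by $O(me^{-\nu^2/4})$. For any fixed $c_0>0$, a large $C_4$ thus makes the total variation distance at most $c_0/n$.

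Both models are admissible. The marginal densities are even and at most $3\phi$, so the conditions on $X$ in (C1) and (C4) hold. Both indices have coordinates at most $m^{-1/2}+\delta\le d^{-1/2}$, and both links are bounded with bounded derivatives. In the first model, $E(Yb^TW)\ge1/2$ when $b$ is either index. Since $Yb^TW$ has a bounded second moment in both models, this expectation changes by $O(\sqrt{c_0})$ in the second. Hence (C2) holds for small $c_0$.

The two indices are at distance at least $c\delta$, while the laws of the samples differ by at most $c_0\le1/4$. So (\ref{ACC}) cannot hold in both models with a radius below $c\delta/2$. Finally, $c\delta\ge e^{-Cd}(\log n)^{-3/2}$. \qed

\medskip
\textbf{Proof of Theorem \ref{DEP}:} (a) Take $B_F$ from Lemma \ref{REGD}. We may assume $C^K\sqrt{p/n}\le2$ for a large $C$, since otherwise the bound is trivial. Then $n_k\ge p$ for all $k$. Put $e_k=C_2^K\sqrt{p/n}$. By (\ref{RMS}), (\ref{COV}) and Markov's inequality, the hypothesis of Lemma \ref{ITER} on the $Z_k$ holds, with $c_*=1$, with probability at least $1-\eta$ when $C_2$ is large. That lemma gives the result.

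(b) \emph{Upper bounds.} Put $x=p/\log n$, and note that $1/2\le\kappa\le\log n$. Let $K=\lceil36\kappa\rceil\le38\kappa$. If $x$ exceeds a large constant, then $p/K\ge x\log(e+x)/38\ge e+x$. Hence $K\le cp$ and $(K/p)^{K/36}\le1/n$, so (a) gives the upper bound in (\ref{B1}). For bounded $x$ that bound is trivial, because then $e^{C\kappa}\ge2\sqrt n$ for large $C$.

For (\ref{B2}), take $K=\lfloor c_2\min(p,\log n)\rfloor$ with $c_2$ small. The bound is trivial if $K=0$. Otherwise the two terms in (a) are at most $Ce^{-K/36}$ and $n^{-1/8}$.

\emph{Lower bounds.} Apply Lemma \ref{VT} in Case II, with $k=\lceil C\log n\rceil$ so large that $e^{ck}\ge\sqrt n$. We have $J\le Ck^2\sqrt p$ and $N\le2^pJ$. This gives $\Rd\ge e^{-Cp}(\log n)^{-C}$ for all $2\le p\le n$, which is the lower bound in (\ref{B2}). If $p\le c_3\log n$ with $c_3$ small, it is at least $cn^{1/8}\sqrt{p/n}$, and so it also gives the lower bound in (\ref{B1}).

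Now let $p>c_3\log n$. Take $k=\lfloor c_4\kappa\rfloor$, with $c_4$ so small that $c_4\kappa\le p/6400$. If $k<3$, then $\kappa$ is bounded and the first assertion of Lemma \ref{VT} suffices. If $k\ge3$, use Case I. There $J\le Ck$ and $N\le(ep/k)^{Ck}$, so
\begin{equation}\label{LAST}
\Rd\ge c\min\big\{e^{ck}\sqrt{p/n},\ (ep/k)^{-Ck}\big\}.
\end{equation}
Moreover,
\[
k\log(ep/k)\le c_4\kappa\log\{ex\log(e+x)/c_4\}\le c_4\{2+\log(e/c_4)\}\log n .
\]
For small $c_4$, the second term in (\ref{LAST}) is thus at least $n^{-1/8}$. The condition $k\ge3$ forces $p\le n^{c_4}\log n$, so the first term is at most $Cn^{-1/8}$. Hence $\Rd\ge ce^{ck}\sqrt{p/n}$. Since $k\ge c_4\kappa/2$, this proves (\ref{B1}). \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Adamczak, R. (2015). A note on the Hanson--Wright inequality for random vectors with dependencies. \emph{Electron. Commun. Probab.} 20, no.\ 72.
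\item Butucea, C. and Taupin, M.-L. (2008). New M-estimators in semi-parametric regression with errors in variables. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 44, 393--421.
\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.
\item Carroll, R. J., K\"uchenhoff, H., Lombard, F. and Stefanski, L. A. (1996). Asymptotics for the SIMEX estimator in nonlinear measurement error models. \emph{J. Amer. Statist. Assoc.} 91, 242--250.
\item Carroll, R. J. and Li, K.-C. (1992). Measurement error regression with unknown link: dimension reduction and data visualization. \emph{J. Amer. Statist. Assoc.} 87, 1040--1050.
\item Chen, J., Gu, J. and Kwon, S. (2025). Empirical Bayes shrinkage (mostly) does not correct the measurement error in regression. arXiv:2503.19095.
\item Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. \emph{J. Amer. Statist. Assoc.} 89, 1314--1328.
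\item Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. \emph{Ann. Statist.} 12, 793--815.
\item Eftekhari, H., Banerjee, M. and Ritov, Y. (2021). Inference in high-dimensional single-index models under symmetric designs. \emph{J. Mach. Learn. Res.} 22; arXiv:1909.03540.
\item Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. \emph{Ann. Statist.} 21, 1900--1925.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\item Hall, P. and Li, K.-C. (1993). On almost linearity of low dimensional projections from high dimensional data. \emph{Ann. Statist.} 21, 867--889.
\item H\"ardle, W., Hall, P. and Ichimura, H. (1993). Optimal smoothing in single-index models. \emph{Ann. Statist.} 21, 157--178.
\item Leeb, H. (2013). On the conditional distributions of low-dimensional projections from high-dimensional data. \emph{Ann. Statist.} 41, 464--483.
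\item Li, B. and Yin, X. (2007). On surrogate dimension reduction for measurement error regression: an invariance law. \emph{Ann. Statist.} 35, 2143--2172.
\item O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\item Powell, J. L., Stock, J. H. and Stoker, T. M. (1989). Semiparametric estimation of index coefficients. \emph{Econometrica} 57, 1403--1430.
\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.
\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, no.\ 82.
\item Stefanski, L. A. and Cook, J. R. (1995). Simulation-extrapolation: the measurement error jackknife. \emph{J. Amer. Statist. Assoc.} 90, 1247--1256.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
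\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Yang, Y., Tong, T. and Li, G. (2016). SIMEX estimation for single-index model with covariate measurement error. arXiv:1611.06653.
\item Zhang, J., Zhu, L. and Zhu, L. (2014). Surrogate dimension reduction in measurement error regressions. \emph{Statist. Sinica} 24, 1341--1363.
\end{list}

\end{document}
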